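# On the Price of Players in Team Competitions: An Asymptotic Solution of Goofspiel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study team competitions whose rounds carry different prizes. Two teams have the same ladder of $T$ players, the stronger player wins each match, and each player plays once. The prizes are revealed in uniformly random order. With prizes $1,\ldots,T$, this is the card game Goofspiel.

We first give a one-line strategy for Goofspiel that never looks at the opponent's moves. Against every opponent, its expected deficit is $O(T\log^2T)$ points, out of $T(T+1)/2$.

We then treat arbitrary prizes $w_1,\ldots,w_T\in(0,1]$. We give an explicit strategy whose margin against every opponent is, with high probability, at least $\sum_iw_i\xi_i-O(T^{0.47})$, where the $\xi_i$ are independent and uniform on $[-1,1]$. In Goofspiel, this one strategy is asymptotically optimal for all monotone utilities with values in $[-1,1]$. In particular, it wins with probability at least $1/2-o(1)$.

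## 1 Introduction

Two teams meet for $T$ rounds. At the start of a round its prize is announced. Each team then secretly picks a player who has not yet played, and the stronger of the two players takes the prize. The teams have equally strong rosters, so the outcome depends only on how they allocate their players.

Jin, Tang and Chen [7] studied team competitions in which all rounds count equally. They proved that, without redundant players, choosing uniformly at random is optimal for every utility function. Unequal prizes destroy this solution: a team that chooses uniformly is beaten by one that saves its best players for the largest prizes. This raises two questions.

1. Is there a simple rule that says how strong a player to spend on a given prize?
2. Is there still one strategy that serves every objective, including the probability of winning?

For long competitions, we answer both affirmatively, in the approximate sense described next.

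### 1.1 Our contributions

Our first result concerns the following rule.

> When the prize is $v$, draw $u$ uniformly from $(0,1)$. Select your $j$-th weakest unused player, where $j=\lceil\sum_w\min\{1,uv/w\}\rceil$ and $w$ ranges over the remaining prizes, including $v$.

For equal prizes this is the uniformly random strategy of [7]. For Goofspiel, with prizes $1,\ldots,T$, we prove that it loses $O(T\log^2T)$ points in expectation against any opponent (Theorem 1). This is the worth of $O(\log^2T)$ of the $T$ prizes.

Our second result controls the whole distribution of the margin, for arbitrary prizes in $(0,1]$ presented in random order. A modified rule guarantees, with high probability and up to an error $O(T^{0.47})$, a margin whose distribution does not depend on the opponent (Theorem 2). When the mean square prize is bounded away from zero, this error is below the $\sqrt T$ scale of the random fluctuations. We then obtain the asymptotic value, and a common asymptotically optimal strategy, for all monotone utilities with values in $[-1,1]$ (Corollary 1).

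For example, in Goofspiel a head start of $cT^{3/2}$ points yields winning probability $\Phi(3c)+o(1)$ under optimal play, where $\Phi$ is the standard normal distribution function.

Our strategies are approximately optimal from the initial position. We do not claim that they are exact or subgame perfect equilibria.

### 1.2 Motivations

Goofspiel, also called the Game of Pure Strategy, is one of the motivating examples in [7], but its unequal prizes put it outside their theorems. It is also a standard benchmark for algorithms for simultaneous-move games [3]. Its expected-score value is zero by symmetry, so the problem is to find a strategy that secures this value. Backward induction visits exponentially many states.

### 1.3 Related works

Ross [11] gave the recursion for Goofspiel and found the best reply to a uniformly random opponent. Rhoads and Bartholdi [9] solved the 13-card game numerically for the expected score. They noted that optimal strategies for the probability of winning were unknown. We know of no earlier explicit strategy that is proved nearly optimal for general $T$ under either objective. For equally weighted rounds, results related to the uniform-play theorem of [7] appear in [8] and [13].

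Spiro, Surya and Zeng [13] showed that having to use each action equally often costs $\Theta(\sqrt T)$ in $T$ rounds of Rock, Paper, Scissors against an unrestricted opponent. An error of that order would be too large for us, since it can change the winning probability by a constant.

We borrow three ideas.

- Uniform bids solve the two-bidder all-pay auction [1], and they underlie solutions of Colonel Blotto games [4, 10]. There a single multiplier prices a divisible budget. Here every player needs its own price, and the prices move during play.
- Recomputing a static solution as resources are consumed is familiar from revenue management [6].
- The hedge in Section 4 uses a quadratic potential, as in Blackwell approachability [2] and betting proofs of the law of large numbers [12].

## 2 The model

Team 1 has players $A_1,\ldots,A_T$ and Team 2 has players $B_1,\ldots,B_T$. We identify players with their indices.

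1. There are commonly known prizes $w_1,\ldots,w_T\in(0,1]$, with sum $W$. They are put in uniformly random order.
2. In each round the next prize is revealed. The teams then simultaneously select unused players $a$ and $b$, and both selections become public.
3. Team 1 takes the prize if $a>b$, and Team 2 takes it if $a<b$. It is split if $a=b$.
4. The *margin* $M$ is the total of Team 1 minus the total of Team 2. Team 1 receives $U(M)$ and Team 2 receives $-U(M)$, where $U$ is nondecreasing.

The analogues of the two main utilities in [7] are $U_E(M)=M$ and $U_M(M)=\operatorname{sign}(M)$.

### 2.1 Example: Goofspiel

Goofspiel is the case $w_i=i/T$. Its players are the cards in the two hands, and its usual score difference is $TM$ points.

### 2.2 Histories

We number rounds backwards, so $r$ rounds remain at the start of round $r$. At that time, let $V_r$ be the multiset of remaining prizes, and let $X_r,Y_r$ be the unused players of the two teams. The prize and selections in round $r$ are $v_r,a_r,b_r$. The $j$-th weakest member of $X_r$ has *rank* $j$. For every $y\in[T]$, put
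$$k_r(y)=|\{x\in X_r:x\le y\}|.$$

We count ties against Team 1 and bound
$$L=\sum_r v_r\mathbf 1\{a_r\le b_r\},\qquad\text{which satisfies}\qquad M\ge W-2L.\tag{1}$$

It suffices to prove our bounds against each pure strategy of Team 2, so we fix one. We write $\mathbb E_r$ for expectation given everything that happened before $v_r$ is revealed. All implied constants are absolute, and in proofs we assume that $T$ is sufficiently large. We use the standard Chernoff, Hoeffding and Azuma inequalities. The first two also hold for sampling without replacement [5].

### 2.3 Prices

**Definition 1.** Let
$$G_r(\lambda)=\sum_{w\in V_r}\min\{1,\lambda/w\},$$
and let $\Lambda_r:[0,r]\to[0,\max V_r]$ be its inverse. The *price* of index $y$ is $\lambda_r(y)=\Lambda_r(k_r(y))$. We also write
$$s_r(k)=\Lambda_r(k)-\Lambda_r(k-1),\qquad \Psi_r=\sum_{y\in Y_r}\lambda_r(y).$$

Thus $\Psi_r$ is the total price of Team 2's unused players. For $r\ge2$,
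$$\lambda_r(b_r)=\Psi_r-\Psi_{r-1}+\sum_{y\in Y_{r-1}}\bigl(\lambda_{r-1}(y)-\lambda_r(y)\bigr).\tag{2}$$

**Lemma 1.**

(a) *$\Lambda_r$ is increasing and convex. Its one-sided slopes at $x$ are at most $\min\{1,1/(r-x)\}$, and $s_r(k)\le1/(r-k+1)$.*

(b) *If $v$ is uniform on $V_r$ and $u$ is independently uniform on $(0,1)$, then $G_r(uv)$ is uniform on $[0,r]$.*

(c) *$\Psi_T\le W/2+1$.*

*Proof.* On $[0,\max V_r]$, the function $G_r$ is concave with slope at least 1. Together with $0\le\Lambda_r\le1$, this gives (a). The continuous function $G_r/r$ is the distribution function of $uv$, which gives (b). Hence $\int_0^T\Lambda_T=T\,\mathbb E[uv]=W/2$. Since $\Psi_T=\sum_{k=1}^T\Lambda_T(k)$, part (c) follows. ∎

Next we describe how prices move in a round $r\ge2$ with prize $v$. Put $\pi_k=\min\{1,\Lambda_r(k)/v\}$, and note that $\mathbb E_r\pi_k=k/r$. For $1\le k\le r-1$, define
$$\tilde s(k)=s_{r-1}(k),\qquad \gamma(k)=\pi_k\Lambda_{r-1}(k-1)+(1-\pi_k)\Lambda_{r-1}(k)-\Lambda_r(k).$$
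Set both quantities to zero for $k\in\{0,r\}$. They depend on $v$, but not on the selections in round $r$.

**Lemma 2.**

(a) *$0\le\gamma(k)\le\tilde s(k)$.*

(b) *If Team 1 selects rank $j$ and $k=k_r(y)$, then*
$$-\frac1{r-k+1}\le\lambda_{r-1}(y)-\lambda_r(y)\le\gamma(k)-\bigl(\mathbf 1\{j\le k\}-\pi_k\bigr)\tilde s(k).$$
*The right inequality is an equality when $k<r$.*

(c) *$\sum_k\mathbb E_r\gamma(k)\le2(1+\ln r)/r$.*

*Proof.* For $1\le k\le r-1$ we have $G_{r-1}(\Lambda_r(k))=k-\pi_k<r-1$. Therefore
$$\Lambda_r(k)=\Lambda_{r-1}(k-\pi_k).\tag{3}$$
Convexity and monotonicity give (a).

For (b), note that $k_{r-1}(y)=k-\mathbf 1\{j\le k\}$. This gives the equality for $k<r$. For $k=r$ the price is the largest remaining prize, which cannot increase. Since $G_{r-1}\le G_r$, we have $\Lambda_{r-1}\ge\Lambda_r$ on $[0,r-1]$. So the price falls by at most $s_r(k)$ when $k\ge1$, and it stays zero when $k=0$.

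For (c), let $d_k$ be the left slope of $\Lambda_{r-1}$ at $k$, with $d_0=0$. By (3), $\gamma(k)\le\pi_k(1-\pi_k)(d_k-d_{k-1})$. Drop the factor $\pi_k$ and sum by parts, using $\pi_r=1$:
$$\sum_k\gamma(k)\le\sum_{k=1}^{r-1}d_k(\pi_{k+1}-\pi_k).$$
Lemma 1(a) gives $d_k\le2/(r-k)$, and $\pi_{k+1}-\pi_k$ is nonnegative with mean $1/r$. ∎

## 3 The price strategy

**Definition 2.** In round $r$, the *price strategy* draws a fresh uniform $u_r\in(0,1)$ and selects rank $\lceil G_r(u_rv_r)\rceil$.

**Theorem 1.** *In Goofspiel, the price strategy guarantees $\mathbb E[M]\ge-O(\log^2T)$ against every strategy of Team 2. In the usual scoring, its expected deficit is $O(T\log^2T)$ points.*

**Example 1.** In Goofspiel, $G_T(\lambda)/T\to\lambda(1-\ln\lambda)$. So the opening card on a prize of $vT$ points is about $T\,uv\,(1-\ln(uv))$. For $T=13$, the table compares the highest opening card used by our rule with the highest one in the computed equilibrium of [9].

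| Prize | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10–13 |
|---|---|---|---|---|---|---|---|---|---|---|
| Price strategy | 4 | 6 | 8 | 9 | 10 | 11 | 12 | 12 | 13 | 13 |
| Equilibrium [9] | 4 | 6 | 8 | 9 | 10 | 11 | 11 | 12 | 12 | 13 |

Throughout this section the game is Goofspiel and Team 1 uses the price strategy. Given the past, $v_r$ and $b_r$, its rank is at most $k$ with probability $\pi_k$. Hence player $b_r$ contributes $\min\{v_r,\lambda_r(b_r)\}$ to $L$ in expectation. Summing,
$$\mathbb E[L]=\mathbb E\sum_r\lambda_r(b_r)-\Omega,\qquad\text{where}\quad\Omega=\mathbb E\sum_r(\lambda_r(b_r)-v_r)^+.\tag{4}$$
We call $\Omega$ the expected *overpayment* of Team 2.

By (2), Team 2 can profit by holding players while their prices rise. We need two lemmas. The first shows that prices drift very slowly unless they are close to 1. The second shows that holding many such expensive players forces overpayment later.

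Let $\ell=\lceil C_0\ln T\rceil$. Call $V_r$ *regular* if every interval $I\subseteq[0,1]$ with $|I|\ge\ell/r$ contains between $|I|r/2$ and $2|I|r$ members of $V_r$. The set $V_r$ is a uniform $r$-subset of $\{1/T,\ldots,1\}$. For a large constant $C_0$, a Chernoff bound and a union bound over intervals of this grid show that it is regular with probability at least $1-T^{-2}$.

**Lemma 3.** *Suppose that $r\ge\ell^2$ and $V_r$ is regular. For $1\le k\le r-1$ and $z=1-\Lambda_r(k)$,*
$$\mathbb E_r\gamma(k)=O\!\left(\frac{\ell+\min\{1/z,\sqrt r\}}{r^2}\right).$$

*Proof.* Write $\lambda=\Lambda_r(k)$, $\lambda^-=\Lambda_{r-1}(k-1)$, $\lambda^+=\Lambda_{r-1}(k)$ and $\pi=\pi_k$. Then
$$\gamma(k)=(1-\pi)(\lambda^+-\lambda)-\pi(\lambda-\lambda^-).$$
By (3) this vanishes if $v\le\lambda$. So let $v>\lambda$, in which case $\pi=\lambda/v$ and $1-\pi\le z$.

*Case 1: $z\le4/\sqrt r$.* Here $\gamma(k)\le z^2\le16/r$, and at most $8\sqrt r$ prizes exceed $\lambda$. Thus $\mathbb E_r\gamma(k)\le128\,r^{-3/2}$, as required.

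*Case 2: $z>4/\sqrt r$.* Put $d=8/(zr)\le z/2$. At least $zr/4-1\ge1/d$ members of $V_{r-1}$ exceed $1-z/2$. Hence $G_{r-1}$ has slope at least $1/d$ on $[0,1-z/2]$. By (3),
$$\lambda^+-\lambda\le\pi d,\qquad\lambda-\lambda^-\le(1-\pi)d.$$
By regularity, $[\lambda-d,\lambda+d]$ contains at most $m=2\ell+32/z$ prizes.

Let $g=\sum_{w\in V_{r-1},\,w>\lambda}1/w$. With sums taken over $V_{r-1}$, the increments of $G_{r-1}$ on the two sides of $\lambda$ are
$$\pi=g(\lambda^+-\lambda)-\sum_{\lambda<w<\lambda^+}\frac{\lambda^+-w}{w}\ \ge\ g(\lambda^+-\lambda)-\frac{m\pi d}{\lambda},$$
$$1-\pi=g(\lambda-\lambda^-)+\sum_{\lambda^-<w\le\lambda}\frac{w-\lambda^-}{w}\ \le\ g(\lambda-\lambda^-)+\frac{m(1-\pi)d}{\lambda}.$$
The last step uses that $(w-\lambda^-)/w$ is nondecreasing in $w$. Combining the two bounds,
$$\gamma(k)\le\frac{2\pi(1-\pi)md}{\lambda g}\le\frac{16m}{r\,v\,g}.$$

The number $g^*=g+1/v$ does not depend on $v$, and $\sum_{v>\lambda}1/v=g^*$. Unless $v$ is the smallest prize above $\lambda$, we have $g\ge g^*/2$. So the sum of $1/(vg)$ over these $v$ is at most 2. For the smallest prize we use $\gamma(k)\le zd=8/r$. Therefore $\mathbb E_r\gamma(k)\le(32m+8)/r^2$. ∎

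**Lemma 4.** *Let $n_r(z)$ be the number of $y\in Y_r$ with $\lambda_r(y)\ge1-z$. If $z\ge1/\sqrt r$, then*
$$\mathbb E[n_r(z)]\le10zr+2\Omega/z.$$

*Proof.* Let $\hat\lambda_t(y)=1$ if $k_t(y)=t$, and $\hat\lambda_t(y)=\lambda_t(y)$ otherwise. Once $k_t(y)=t$, this equality persists. So by Lemma 2, $1-\hat\lambda_t(y)$ is a nonnegative supermartingale in the order of play.

Condition on the history before round $r$, and let $y^*$ be the weakest player counted by $n_r(z)$, if there is one. By the maximal inequality for nonnegative supermartingales, with probability at least $1/2$ we have $\hat\lambda_t(y^*)\ge1-2z$ for all $t\le r$. On this event the same holds for every counted player.

Call a round $t\le r$ *exceptional* if $v_t\ge1-3z$ or $\max V_t<1-2z$. On the above event, each counted player used in a non-exceptional round overpays by at least $z$.

The unconditional expected number of exceptional rounds of the first kind is at most $3zr+1$. Rounds of the second kind exist only if $z<1/2$. They follow the last of at least $2zT$ specified prizes in a random order, so their expected number is at most $1/(2z)$. The total is at most $5zr$. Hence $\Omega\ge z\bigl(\mathbb E[n_r(z)]/2-5zr\bigr)$. ∎

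*Proof of Theorem 1.* In (4), bound $\lambda_r(b_r)$ by 1 for $r\le\ell^2$, and use (2) for $r>\ell^2$. Given $v_r$ and $b_r$, the expected change in the price of $y$ is at most $\gamma(k_r(y))$. Since $\gamma\ge0$, we may enlarge $Y_{r-1}$ to $Y_r$ and then average over $v_r$. With Lemma 1(c), this gives
$$\mathbb E[L]\le\frac W2+1+\ell^2+\sum_{r>\ell^2}\mathbb E\sum_{y\in Y_r}\mathbb E_r\gamma(k_r(y))-\Omega.\tag{5}$$
Irregular sets $V_r$ contribute at most 1 in total.

Let $K\ge1$ and $z_i=2^iK/\sqrt r$, for $i=0,1,\ldots$ up to the first $z_i\ge1$. Grouping players by price and applying Lemma 4,
$$\mathbb E\sum_{y\in Y_r}\min\Bigl\{\frac1{1-\lambda_r(y)},\sqrt r\Bigr\}\le\sqrt r\,\mathbb E[n_r(z_0)]+\sum_{i\ge1}\frac{\mathbb E[n_r(z_i)]}{z_{i-1}}=O\bigl(r(K+\ell+\Omega/K)\bigr).$$
By Lemma 3, the sum over $r$ in (5) is at most $C_1(K+\ell+\Omega/K)\ln T$ for an absolute constant $C_1\ge1$.

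Choose $K=C_1\ln T$. The terms containing $\Omega$ cancel, leaving $\mathbb E[L]\le W/2+O(\log^2T)$. Now apply (1). ∎

## 4 Monotone utilities

An expectation bound does not determine the chance of winning. An opponent might increase the variance when behind and reduce it when ahead. The next theorem limits what any such behavior can achieve.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For any prizes $w_1,\ldots,w_T\in(0,1]$, Team 1 has an explicit strategy, using polynomially many arithmetic operations, such that against every strategy of Team 2,*
$$\Pr\bigl[M\ge S-CT^{0.47}\bigr]\ge1-C/T.$$
*Here $S$ is a random variable on the same probability space as the play. It has the distribution of $\sum_iw_i\xi_i$, with $\xi_i$ independent and uniform on $[-1,1]$.*

**Corollary 1.** *Let $\tau^2=\frac13\sum_iw_i^2$, and let $\mathcal N$ be standard normal. For every nondecreasing $U:\mathbb R\to[-1,1]$, the value of the competition is*
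$$\mathbb E[U(\tau\mathcal N)]\pm O(T^{0.47}/\tau).$$
*The strategy of Theorem 2, which does not depend on $U$, is optimal within the same error.*

*In Goofspiel the error is $O(T^{-0.03})$, and this strategy wins with probability at least $1/2-O(T^{-0.03})$. With a head start of $cT^{3/2}$ points, for fixed $c$, the optimal winning probability tends to $\Phi(3c)$.*

*Proof.* By the Berry–Esseen theorem, the distribution functions of $S$ and $\tau\mathcal N$ differ by $O(1/\tau)$. The density of $\tau\mathcal N$ is at most $1/\tau$. So Theorem 2 gives
$$\Pr[M\in J]\ge\Pr[\tau\mathcal N\in J]-O(T^{0.47}/\tau)$$
for every upper half-line $J$. Integrating over the level sets of $U$ gives Team 1's guarantee. Team 2 obtains the opposite bound by using the same strategy with the utility $x\mapsto-U(-x)$. In Goofspiel $\tau\sim\sqrt T/3$, and the last two claims follow by taking $U$ to be an indicator function. ∎

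We now prove Theorem 2. Subsection 4.1 explains where $S$ comes from, and Subsection 4.2 defines the strategy. Subsections 4.3–4.5 bound its errors, and Subsection 4.6 combines the bounds.

### 4.1 A uniform variable in every round

**Lemma 5.** *Let $v>0$ and $\beta\ge0$, and let $u$ be uniform on $(0,1)$. There is a function $\zeta$ of $(u,v,\beta)$, uniformly distributed on $[0,1]$ for each $(v,\beta)$, such that*
$$v\,\mathbf 1\{uv\le\beta\}\le v\zeta+\beta-uv.$$

*Proof.* Let $\pi=\min\{1,\beta/v\}$ and $\zeta=u-\pi+\mathbf 1\{u\le\pi\}$. This is a rotation of $u$ modulo 1, so it is uniform. The left side equals $v\zeta+v\pi-uv$, and $v\pi\le\beta$. ∎

We will apply this with $\beta$ close to the price of Team 2's player. The main task is to bound the sum of the terms $\beta-uv$. Its fluctuations become large when Team 2's unused players are an unrepresentative sample of the ladder. Team 1 therefore places a small bet that any such imbalance will keep growing.

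### 4.2 The hedged price strategy

Fix the parameters
$$\theta=T^{1/16},\quad r_0=\lceil T/\theta\rceil,\quad\eta=T^{-15/32},\quad\delta=T^{-1/5},\quad\varepsilon=\delta^2,\quad D=\lceil4\theta\ln T\rceil.$$
Let $\sigma(y)=Ts_T(y)$. By Lemma 1,
$$\sum_y\sigma(y)\le T,\qquad(1-y/T)\,\sigma(y)\le1.\tag{6}$$

We work in $L^2[0,1]$. Define
$$f_y(q)=\sigma(y)\bigl(\mathbf 1\{y<qT\}-(1-y/T)\bigr),\qquad\bar f_r=\frac1r\sum_{y\in Y_r}f_y,\qquad h_r=\bar f_r-\bar f_T.$$
The function $h_r$ measures the imbalance of $Y_r$. It equals $H_r-\int_0^1H_r$, where
$$H_r(q)=\frac1r\sum_{y\in Y_r,\ y<qT}\sigma(y)-\frac1T\sum_{y<qT}\sigma(y).$$
For $r\ge r_0$, the values of $H_r$ lie in $[-1,\theta-1]$, so $|h_r|\le\theta$. Put
$$\psi_r(q)=\int_q^1h_r,\qquad e_r(k)=\eta r\,\psi_r(k/r).$$
Then $\psi_r$ is $\theta$-Lipschitz and vanishes at 0 and 1. Moreover,
$$\langle h_r,f_y\rangle=\sigma(y)\psi_r(y/T),\qquad|e_r(k)|\le\eta\theta(r-k).\tag{7}$$
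The sequence $k+e_r(k)$ increases from $0$ to $r$, in steps that lie in $[1-\eta\theta,1+\eta\theta]$.

**Definition 3.** The *hedged price strategy* draws a fresh uniform $u_r\in(0,1)$ in each round.

- *Main phase ($r>r_0$).* Select the least rank $j$ with $j+e_r(j)\ge G_r(u_rv_r)$.
- *Closing phase ($r\le r_0$).* Freeze the ranks of $X_{r_0}$, and *request* rank $\lceil G_{r_0}(u_rv_r)\rceil$. Select the weakest unused player whose frozen rank is at least the request. If there is none, call the round a *miss* and select the weakest unused player.

From now on Team 1 uses this strategy. In the main phase, set $\beta_r=\Lambda_r(k+e_r(k))$ with $k=k_r(b_r)$. In the closing phase, set $\beta_r=\lambda_{r_0}(b_r)$. Except in a miss, $a_r\le b_r$ implies $u_rv_r\le\beta_r$. So Lemma 5 gives
$$L\le\sum_rv_r\zeta_r+\sum_r(\beta_r-u_rv_r)+\#\{\text{misses}\}.\tag{8}$$

The variable $u_r$ is independent of the entire prize order, the earlier play and $\beta_r$. Hence, given the prize order, the $\zeta_r$ are independent and uniform. Thus
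$$S=\sum_rv_r(1-2\zeta_r)$$
has the distribution stated in Theorem 2.

We will see that the shift $e_r$ changes Team 2's gain in round $r$ by about $\eta\langle h_r,f_{b_r}-\bar f_r\rangle$. The next lemma shows that, in total, this charges Team 2 for its imbalance.

**Lemma 6.** *For every sequence of selections by Team 2,*
$$\sum_{r>r_0}\langle h_r,f_{b_r}-\bar f_r\rangle\le-\frac12\sum_{r>r_0}\|h_r\|^2+O(\theta\log T).$$

*Proof.* Since $h_{r-1}=h_r-(f_{b_r}-\bar f_r)/(r-1)$,
$$2\langle h_r,f_{b_r}-\bar f_r\rangle=(r-1)\bigl(\|h_r\|^2-\|h_{r-1}\|^2\bigr)+\frac{\|f_{b_r}-\bar f_r\|^2}{r-1}.$$
As $h_T=0$, the first terms sum to $-\sum_{r>r_0}\|h_r\|^2-r_0\|h_{r_0}\|^2$. By (6), $\|f_y\|^2\le\sigma(y)$, and so $\|\bar f_r\|^2\le T/r\le\theta$. The $b_r$ are distinct, so the second terms sum to at most $2T/r_0+O(\theta\log T)$. ∎

### 4.3 Typical states

Call the state before round $r$ *typical* if the following hold.

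- **(T1)** $|k_r(y)/r-y/T|\le\varepsilon$ for all $y\in[T]$.
- **(T2)** $|G_r(\lambda)/r-G_T(\lambda)/T|\le\varepsilon/2$ for all $\lambda\ge0$.
- **(T3)** Every block of $D$ consecutive indices meets $X_r$.

By (T3), the function $k_r$ takes each value at most $D$ times. In particular,
$$r-k_r(y)+1\ge(T-y+1)/D.\tag{9}$$

**Lemma 7.** *With probability $1-O(1/T)$, all states with $r\ge r_0$ are typical.*

*Proof.* By Lemma 1(b), the rank $j$ in a main round is at most $k$ with conditional probability $(k+e_r(k))/r$.

(T1) With $k=k_r(y)$, the ratio $k_r(y)/r$ changes in round $r$ by $(k/r-\mathbf 1\{j\le k\})/(r-1)$. The conditional means of these changes have total absolute value $O(\eta\theta\log T)=o(\varepsilon)$. Their squared ranges sum to $O(1/r_0)$. Since $\varepsilon^2r_0\ge T^{1/8}$, Azuma's inequality and a union bound over $r$ and $y$ suffice.

(T2) The function $w\mapsto\min\{1,\lambda/w\}$ is monotone with values in $[0,1]$. So the difference in (T2) is at most the largest difference between the empirical distribution functions of $V_r$ and $V_T$. Apply Hoeffding's inequality at each prize value and take a union bound.

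(T3) Fix a block, and let $m_r$ count its members in $X_r$. Each unused player is selected with conditional probability at most $\alpha/r$, where $\alpha=1+\eta\theta$. Define $p_{r_0}=1$ and $p_r=(1-\alpha/r)p_{r-1}$. For $z=1-p_{r-1}$ and $m=m_r\ge1$,
$$\mathbb E_r[z^{m_{r-1}}]\le z^m+\frac{m\alpha}{r}z^{m-1}(1-z)\le(1-p_r)^m.$$
With the convention $0^0=1$, the process $(1-p_r)^{m_r}$ is therefore a supermartingale. Since $p_T=(1+o(1))/\theta$, we get $\Pr[m_{r_0}=0]\le(1-p_T)^D\le T^{-2}$. There are at most $T$ blocks, and $X_r\supseteq X_{r_0}$. ∎

Write $F(q)=\Lambda_T(qT)$. In a typical state with $r>r_0$, both $G_r/r$ and $G_{r-1}/r$ are within $\varepsilon$ of $G_T/T$, whatever $v_r$ is. Hence, for $\Lambda\in\{\Lambda_r,\Lambda_{r-1}\}$ and $\delta\le q\le1-\delta$,
$$F(q-\varepsilon)\le\Lambda(qr)\le F(q+\varepsilon).\tag{10}$$

We also need to compare slopes. Call $y$ *ordinary* if $4\delta\le y/T\le1-4\delta$, and *extreme* otherwise.

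**Lemma 8.** *There are numbers $\omega(y)\ge0$, depending only on the list of prizes, such that*
$$\sum_{y\ \mathrm{ordinary}}(1-y/T)\,\omega(y)=O(\delta T)$$
*and the following holds. In a typical state with $r>r_0$, let $y$ be ordinary, let $\Lambda\in\{\Lambda_r,\Lambda_{r-1}\}$, and let $|x/r-y/T|\le2\varepsilon$. Then $|r\Lambda'(x)-\sigma(y)|\le\omega(y)$ wherever the derivative exists.*

*Proof.* Let $p$ be the right derivative of $F$. It is nonnegative and nondecreasing, and $\int_0^1p\le1$. Put $q=x/r$. Convexity, (10) and $\varepsilon=\delta^2$ give
$$r\Lambda'(x)\le\frac{F(q+\delta+\varepsilon)-F(q-\varepsilon)}{\delta}\le(1+2\delta)\,p(y/T+2\delta),$$
$$r\Lambda'(x)\ge\frac{F(q-\varepsilon)-F(q-\delta+\varepsilon)}{\delta}\ge(1-2\delta)\,p(y/T-2\delta).$$
The number $\sigma(y)$ is the average of $p$ on $[(y-1)/T,y/T]$, so it also lies between the two final bounds. Let $\omega(y)$ be their difference. Then
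$$\omega(y)\le4\delta\,p(y/T+2\delta)+\bigl[p(y/T+2\delta)-p(y/T-2\delta)\bigr].$$
The first terms sum to at most $4\delta T$.

Write each bracket as an integral against the measure $dp$. A point $t$ occurs for at most $4\delta T+1$ ordinary indices $y$, and each of them has $1-y/T\le2(1-t)$. Since $\int_{(0,1)}(1-t)\,dp(t)\le\int_0^1p\le1$, the weighted sum of the brackets is $O(\delta T)$. ∎

Define $\chi(y)=(1-y/T)\omega(y)+\varepsilon\sigma(y)$ for ordinary $y$, and $\chi(y)=1$ for extreme $y$. These numbers do not depend on the play, and
$$\sum_y\chi(y)=O(\delta T).\tag{11}$$

### 4.4 One round of the main phase

Fix $r>r_0$, and write $u=u_r$, $v=v_r$ and $k_y=k_r(y)$. Let $j$ be the selected rank, and let $j_0=\lceil G_r(uv)\rceil$ be the rank that the price strategy would select. Define
$$\Gamma=\sum_{y\in Y_r}\gamma(k_y),\qquad I=\sum_{y\in Y_r}\bigl(\mathbf 1\{j\le k_y\}-\mathbf 1\{j_0\le k_y\}\bigr)\tilde s(k_y),$$
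$$N=v\Bigl(\frac12-u\Bigr)-\sum_{y\in Y_r}\bigl(\mathbf 1\{j_0\le k_y\}-\pi_{k_y}\bigr)\tilde s(k_y),\qquad Z_r=\Gamma+N-I.$$
Here $\Gamma$ is the drift of the prices, $I$ is the effect of the hedge on them, and $N$ is noise with $\mathbb E_rN=0$.

Lemma 2(b) gives
$$\sum_{y\in Y_r}\bigl(\lambda_{r-1}(y)-\lambda_r(y)\bigr)\le Z_r-v/2+uv.$$
The sum in (2) omits the term $y=b_r$, which we bound from below by Lemma 2(b) and (9). So in a typical state,
$$\lambda_r(b_r)-uv\le\Psi_r-\Psi_{r-1}-\frac v2+Z_r+\frac{D}{T-b_r+1}.\tag{12}$$

**Lemma 9.** *In a typical state with $r>r_0$:*

(a) *$\beta_r-\lambda_r(b_r)=\eta\langle h_r,f_{b_r}\rangle+O(\eta\theta\chi(b_r))$.*

(b) *$\mathbb E_rZ_r=-\eta\langle h_r,\bar f_r\rangle+O\bigl((\eta\theta\delta T+D\log T)/r\bigr)$.*

(c) *$|Z_r|\le4D$ and $\mathbb E_rZ_r^2\le6\|h_r\|^2+O(D\theta\delta)$.*

*Proof.* We start with two estimates. If $y$ is ordinary, then (T1) gives $1\le k_y\le r-1$ and $1-k_y/r\le2(1-y/T)$. By (7) and the Lipschitz bound on $\psi_r$, every number $t$ with $|t-\sigma(y)|\le\omega(y)$ then satisfies
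$$\psi_r(k_y/r)\,t=\langle h_r,f_y\rangle+O(\theta\chi(y)).\tag{13}$$
For every $y$, (6) and (7) give
$$|\langle h_r,f_y\rangle|\le\theta.\tag{14}$$

(a) Put $k=k_{b_r}$. The left side is the integral of $\Lambda_r'$ from $k$ to $k+e_r(k)$. If $b_r$ is ordinary, Lemma 8 applies throughout this interval because $\eta\theta\le\varepsilon$, and (13) gives the claim. If $b_r$ is extreme, Lemma 1(a) and (7) bound the absolute value of the integral by $2\eta\theta$. The claim then follows from (14).

(b) The variable $\mathbf 1\{j\le k\}-\mathbf 1\{j_0\le k\}$ is always zero or of the sign of $e_r(k)$. Its mean is $e_r(k)/r=\eta\psi_r(k/r)$. Also $\tilde s(k)\le1/(r-k)$ for $k<r$. By (7), each summand of $I$ therefore has expected absolute value at most $\eta\theta/r$. In particular,
$$\mathbb E_r|I|\le\eta\theta.\tag{15}$$

For ordinary $y$, Lemma 8 gives $|r\tilde s(k_y)-\sigma(y)|\le\omega(y)$ for every $v$. By (13), the summand for $y$ has mean
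$$\frac{\eta\langle h_r,f_y\rangle+O(\eta\theta\chi(y))}{r}.$$
For extreme $y$, the same formula follows from the bound $\eta\theta/r$ and (14). Summing with (11),
$$\mathbb E_rI=\eta\langle h_r,\bar f_r\rangle+O(\eta\theta\delta T/r).$$
Finally, Lemma 2(c) and (T3) give $\mathbb E_r\Gamma=O(D\log T/r)$.

(c) By (T3), $\sum_{y\in Y_r}\tilde s(k_y)\le D$. So $0\le\Gamma\le D$, $|I|\le D$ and $|N|\le D+1$, which gives $|Z_r|\le4D$. Using (15) and the bound on $\mathbb E_r\Gamma$,
$$\mathbb E_r\Gamma^2+\mathbb E_rI^2=O(D^2\log T/r+D\eta\theta)=O(D\theta\delta).$$

It remains to bound $\mathbb E_rN^2$. Let $q=G_r(uv)/r$, which is uniform on $[0,1]$, and put
$$R=\sum_{y\in Y_r}\mathbf 1\{k_y<qr\}\tilde s(k_y)-\Lambda_r(qr).$$
Since $\Lambda_r(qr)=uv$, we have $N=R-\mathbb E_r[R\mid v]$. We claim that
$$\mathbb E_r|R-H_r(q)|=O(\theta\delta).\tag{16}$$

First compare $\mathbf 1\{k_y<qr\}\tilde s(k_y)$ with $\mathbf 1\{y<qT\}\sigma(y)/r$. The indicators differ with probability at most $\varepsilon$. So for ordinary $y$, the expected absolute difference is at most
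$$\frac{(1-k_y/r)\,\omega(y)+\varepsilon\sigma(y)}{r}\le\frac{2\chi(y)}r.$$
For extreme $y$, each of the two terms has mean at most $1/r$. By (11), these differences total $O(\delta T/r)=O(\theta\delta)$.

Next compare $\Lambda_r(qr)$ with $\frac1T\sum_{y<qT}\sigma(y)$. Both lie in $[0,1]$. For $\delta\le q\le1-\delta$, both lie in $[F(q-\varepsilon),F(q+\varepsilon)]$. Their expected absolute difference is thus at most $2\delta+2\varepsilon$. This proves (16).

We always have $|R-H_r(q)|=O(D)$. Since a conditional mean minimizes the mean squared error,
$$\mathbb E_rN^2\le\mathbb E_r\Bigl(R-\int_0^1H_r\Bigr)^2\le2\|h_r\|^2+2\,\mathbb E_r\bigl(R-H_r(q)\bigr)^2\le2\|h_r\|^2+O(D\theta\delta).$$
Now use $Z_r^2\le3(\Gamma^2+N^2+I^2)$. ∎

### 4.5 The closing phase

**Lemma 10.** *With probability $1-O(1/T)$,*
$$\sum_{r\le r_0}(\beta_r-u_rv_r)+\#\{\text{misses}\}\le\Psi_{r_0}-\frac12\sum_{r\le r_0}v_r+O\bigl(\sqrt{r_0\log T}\bigr).$$

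*Proof.* Fix the sequence of requests. At any moment, let $d(k)$ be the number of remaining requests that are at least $k$, minus the number of unused players of frozen rank at least $k$. Let $\Delta=\max_kd(k)$. Then $\Delta\ge d(1)=0$.

Suppose that request $j$ is served by rank $i\ge j$. Only the values $d(k)$ with $j<k\le i$ change. No rank in $[j,i)$ was available, so each new value is at most the old $d(j)$. Thus $\Delta$ does not increase.

Suppose instead that request $j$ is missed and the lowest unused rank $i<j$ is selected. Before the round, $\Delta\ge d(j)\ge1$. Afterwards:

- for $k\le i$, we have $d(k)\le0$;
- for $i<k\le j$, the value $d(k)$ has dropped by one;
- for $k>j$, the value $d(k)$ is at most the old $d(j)-1$.

So each miss reduces $\Delta$, and the number of misses is at most the initial $\Delta$.

Now condition on the history before round $r_0$, and attach to each remaining prize the variable $u_r$ drawn in its round. These variables are independent and uniform. By Lemma 1(b), the expected number of requests that are at least $k$ is $r_0-k+1$. So each initial $d(k)$ has mean zero.

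By Hoeffding's inequality and a union bound, the initial $\Delta$ and $\sum_{r\le r_0}v_r(1/2-u_r)$ are both at most $O(\sqrt{r_0\log T})$ with probability $1-O(1/T)$. Finally, $\sum_{r\le r_0}\beta_r=\Psi_{r_0}$. ∎

### 4.6 Proof of Theorem 2

Redefine $Z_r$ to be zero when the state before round $r$ is not typical. Let $\kappa=\eta/12$, so that $|\kappa Z_r|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_r\exp\bigl(\kappa Z_r-\kappa\,\mathbb E_rZ_r-\kappa^2\,\mathbb E_rZ_r^2\bigr)\le1.$$
The product of these exponentials over $r>r_0$ has mean at most 1. By Markov's inequality, with probability at least $1-1/T$,
$$\sum_{r>r_0}Z_r\le\sum_{r>r_0}\bigl(\mathbb E_rZ_r+\kappa\,\mathbb E_rZ_r^2\bigr)+\frac{\ln T}{\kappa}.$$

Assume that this event and the events of Lemmas 7 and 10 all hold. Sum (12) over the main phase and apply Lemma 9. The $b_r$ are distinct, so $\sum_r\chi(b_r)=O(\delta T)$ and $\sum_r1/(T-b_r+1)=O(\log T)$. We obtain
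$$\sum_{r>r_0}(\beta_r-u_rv_r)\le\Psi_T-\Psi_{r_0}-\frac12\sum_{r>r_0}v_r+\eta\sum_{r>r_0}\Bigl(\langle h_r,f_{b_r}-\bar f_r\rangle+\frac12\|h_r\|^2\Bigr)+\mathcal E,$$
where
$$\mathcal E=O\bigl(\eta\theta\delta T\log T+D\log^2T+\eta TD\theta\delta+\eta^{-1}\log T\bigr).$$

By Lemma 6, the term involving $h_r$ is at most $O(\eta\theta\log T)$. This is the purpose of the hedge: its gain cancels the cost of the variance caused by Team 2's imbalance.

The first three terms of $\mathcal E$ are $O(T^{73/160}\log T)$, and the last is $O(T^{15/32}\log T)$. Also $\sqrt{r_0}=O(T^{15/32})$. Adding Lemma 10, and using (8) and Lemma 1(c),
$$L\le\sum_rv_r\zeta_r+O(T^{15/32}\log T).$$
By (1), $M\ge S-O(T^{15/32}\log T)$ with probability $1-O(1/T)$. Since $15/32<0.47$, the theorem follows. ∎

**Remark (dominated players).** Both theorems remain true if Team 2 recruits any number of players who lose every match. Team 1 keeps a simulated copy of Team 2's original roster. When Team 2 uses a recruit, or a player already marked as used in the simulation, Team 1 records the weakest unmarked player instead. The recorded player is always at least as strong as the real one, so the real margin is at least the simulated margin. This agrees with the finding of [7] that weak redundant players do not help when strength is transitive.

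## 5 Conclusions

For two teams with the same ladder and prizes in random order, the uniform-play theorem of [7] has an approximate counterpart for unequal prizes. Every player has an explicit price, and a team spends a uniformly random fraction of the current prize. In Goofspiel this rule loses only $O(\log^2T)$ prizes' worth of points in expectation. With a small hedge and a closing phase, it is asymptotically optimal for all monotone utilities with values in $[-1,1]$, including the majority rule.

Three questions remain open.

1. Can the error $T^{0.47}$ be made polylogarithmic? Our bound on the winning probability is informative only for very large $T$.
2. Do the opening bids of exact equilibria converge in distribution to the formula in Example 1? Near-optimality alone does not imply this.
3. Do similar guarantees hold when the order of the prizes is fixed in advance?
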